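# A short convergence proof for the cluster-based probability model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Popat and Picard for the cluster-based probability model. The theorem concerns the probability assigned to a fixed set whose boundary has probability zero, as first the sample size grows and then the cell diameters shrink. The proof applies Markov's inequality at each training point and averages the results. It requires only that the root-mean-square spread of each kernel about the training points in its cell be at most a fixed multiple of the largest cell diameter. This covers the cell-confined kernels of the original proof. It also covers Gaussian kernels with any fixed spread parameter, which that proof leaves out.

## 1 Introduction

A density estimate built from a large sample is often economized by grouping the observations and keeping a few statistics for each group. The *cluster-based probability model* of Popat and Picard [1] is an estimate of this kind. The observation space is divided into cells, one kernel is fitted to each cell, and the kernels are weighted by the cell populations. A basic question is whether the true probability law survives this summary when the cells are small.

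Proposition 1 of [1] asserts that it does, in the sense that the probability of any fixed set with a sufficiently thin boundary is recovered in the limit. The proof in [1] treats kernels of finite support, scaled down until each fits inside its cell. The Gaussian kernels used in the experiments are set aside there as a harder case.

This paper handles both cases with one shorter argument, which keeps account of training points instead of cells. Sampling from the model amounts to picking a training point at random and perturbing it slightly. The perturbation is unlikely to carry the point into or out of a set unless the point started near the boundary. Whether the point leaves its *cell* is irrelevant. The only results we use are Markov's inequality, the bounded convergence theorem, and the weak law of large numbers.

### 1.1 Terms and notation

The notation mostly follows [1]. Let $\mathbf{x}$ be a random vector with probability density function (PDF) $f$ on a bounded box $\mathcal{X}^d\subset\mathcal{R}^d$, and write $P(V)=\int_V f(\mathbf{X})\,d\mathbf{X}$. The *training points* $\mathbf{X}_1,\ldots,\mathbf{X}_N$ are independent copies of $\mathbf{x}$. Norms are Euclidean, and $1_V$ is the indicator function of $V$.

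A *partition* $\mathcal{U}$ divides $\mathcal{X}^d$ into measurable cells $U_1,\ldots,U_M$. Its diameter $\mathrm{Diam}(\mathcal{U})$ is the least $h$ such that every cell fits in a closed ball of diameter $h$. The number of training points in $U_m$ is $N(U_m)$, and the cell containing $\mathbf{X}_n$ has index $m(n)$.

For a measurable set $V\subset\mathcal{X}^d$, let $B$ be its boundary in $\mathcal{R}^d$, and let $r(\mathbf{X})$ be the distance from $\mathbf{X}$ to $B$. The *$\epsilon$-skin* is $S_\epsilon=\{\mathbf{X}:r(\mathbf{X})<\epsilon\}$.¹ In [1], $f$ is assumed continuous and bounded, and the volume of $S_\epsilon$ is assumed to vanish as $\epsilon\to0$. Since $B\subset S_\epsilon$, the last assumption gives $B$ zero volume, and hence

$$P(B)=0. \tag{1.1}$$

This is all that we shall need of $f$ and $V$.

¹ Display (2.7) of [1] prints "for all" boundary points where "for some" is meant, as is shown by the inclusion used there to obtain (A.8). Note also that taking the boundary relative to $\mathcal{X}^d$ would change $B$ only on the faces of the box, and so would not affect (1.1).

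### 1.2 Earlier convergence arguments

The only earlier proof of the proposition known to us is that of [1, Appendix A]. It separates the cells lying inside $V$ from those meeting $B$, and uses the two families to bound the true and the estimated probability from both sides. This works when the model gives each cell exactly its share of the training points. A Gaussian kernel spreads mass over all cells, so that identity is lost.

Related results are available for other approximations. Lugosi and Nobel [2] give conditions for the $L_1$ consistency of histograms on data-dependent partitions. Cañas and Rosasco [3] use the connection between quantization and optimal transport to analyze measures produced by k-means. Hamm and Khurana [4] show that redistributing mass within Voronoi cells moves a measure by at most twice the mesh norm in Wasserstein distance. In these constructions too, mass stays in its own cell.

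The principle behind our argument is classical. Perturbations that vanish in probability do not change a limit law, and convergence in law gives convergence on sets satisfying (1.1); see the portmanteau and Slutsky-type theorems in [5, Sections 2–3]. We do not invoke these theorems. Our contribution is to observe that, for the cluster-based model, the principle reduces to one inequality per training point.

## 2 Convergence of the cluster-based estimate

Each populated cell $U_m$ is given a weight $w_m=N(U_m)/N$ and a *kernel* $K_m$, which is a probability law on $\mathcal{R}^d$. Empty cells are omitted. The model assigns to $V$ the probability

$$\tilde P(V)=\sum_m w_mK_m(V)=\frac1N\sum_{n=1}^N K_{m(n)}(V). \tag{2.1}$$

This is the quantity written $\int_V\tilde f_C(\mathbf{X})\,d\mathbf{X}$ in [1]. The second form, which lists each kernel once for every training point in its cell, is the one we use.

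### 2.1 Spread of the kernels

Hold the sample fixed, let $\mathbf{y}_n$ be a random vector with law $K_{m(n)}$, and put $h=\mathrm{Diam}(\mathcal{U})$. We require a constant $c$, independent of the sample and the partition, such that

$$E\|\mathbf{y}_n-\mathbf{X}_n\|^2\le c\,h^2,\qquad n=1,\ldots,N. \tag{2.2}$$

Both kinds of kernel in [1] have this property.

*Kernels confined to their cells.* Here $\|\mathbf{y}_n-\mathbf{X}_n\|\le h$, so $c=1$ will do, however the confinement is arranged.

*Kernels fitted by mean and variance.* Here, with $m=m(n)$,

$$y_{n,i}=\hat\mu_{m,i}+\gamma\,\hat\sigma_{m,i}\,z_i,\qquad i=1,\ldots,d, \tag{2.3}$$

where $\hat\mu_{m,i}$ and $\hat\sigma^2_{m,i}$ are the sample mean and variance in the cell, and $\gamma>0$ is a fixed spread parameter.² Independent standard normal $z_i$ give the Gaussian kernels of [1, (2.2)]. More generally, suppose only that $Ez_i^2\le a$ for a fixed $a$, which allows every fixed kernel shape of bounded support.

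A ball that covers the cell also contains the centroid $\hat{\boldsymbol\mu}_m$. Every training point in the cell is therefore within $h$ of $\hat{\boldsymbol\mu}_m$, and so $\sum_i\hat\sigma_{m,i}^2\le h^2$. Consequently,

$$E\|\mathbf{y}_n-\mathbf{X}_n\|^2\le 2\|\hat{\boldsymbol\mu}_m-\mathbf{X}_n\|^2+2a\gamma^2\sum_i\hat\sigma_{m,i}^2\le(2+2a\gamma^2)\,h^2 .$$

² The variance is taken with divisor $N(U_m)$. Using $N(U_m)-1$ in cells with at least two points at most doubles $c$. A cell with a single training point has zero variance, and its kernel is a point mass.

### 2.2 Asymptotic behavior

Consider partitions $\mathcal{U}_1,\mathcal{U}_2,\ldots$ with diameters $h_j$, and let $\tilde P_j$ be the model built on $\mathcal{U}_j$ from the $N$ training points.

**Proposition 1.** *Suppose that $h_j\to0$, that the kernels satisfy (2.2), and that $V\subset\mathcal{X}^d$ is a measurable set satisfying (1.1). Then to each $\delta>0$ there corresponds an index $j'$ such that*

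$$\lim_{N\to\infty}\mathrm{Prob}\left\{\,\bigl|P(V)-\tilde P_j(V)\bigr|>\delta\right\}=0\qquad\text{for all } j>j'.$$

Appendix A contains the proof. By Sections 1.1 and 2.1, this statement includes Proposition 1 of [1], both for the finite-support kernels treated there and for Gaussian kernels with any fixed $\gamma$.

The discrete case is immediate, as explained in [1]. Once $h_j$ is less than the smallest spacing of the finite alphabet, the training points in any one cell coincide. The fitted kernels are then point masses, the model is the normalized histogram, and the law of large numbers applies.

## 3 Discussion

### 3.1 Cells vs. training points

Summing over training points removes several steps from the original proof. The cells are not classified, no inner and outer approximations to $V$ are formed, no skin width is selected, and the kernels are not shrunk. Inequality (A.1) takes the place of all of these, and it does not distinguish finite from infinite support.

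One could also assemble a proof from the general theory mentioned in Section 1.2. That route would use (2.1) and (2.2) to bound a transport distance. It would then need the convergence of the empirical law, the passage from transport distance to weak convergence, and the portmanteau theorem. Applying Markov's inequality at the radius $r(\mathbf{X}_n)$ makes all three unnecessary.

### 3.2 Relationship to vector quantization

It is pointed out in [1] that a clustering algorithm need not make every cell small. What the algorithm seeks to reduce is the distortion $D=\sum_n\|\mathbf{X}_n-\hat{\boldsymbol\mu}_{m(n)}\|^2$. The same reasoning shows that small average distortion is enough.

For Gaussian kernels, (2.3) gives $\sum_nE\|\mathbf{y}_n-\mathbf{X}_n\|^2=(1+\gamma^2)D$. By Markov's inequality, the middle term of (A.1) is at most $1_{S_\epsilon}(\mathbf{X}_n)+\epsilon^{-2}E\|\mathbf{y}_n-\mathbf{X}_n\|^2$. Write $P_N(A)$ for the fraction of training points in $A$. Averaging over $n$ gives, for every sample, every partition, and every $\epsilon>0$,

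$$|P(V)-\tilde P(V)|\le|P(V)-P_N(V)|+P_N(S_\epsilon)+\frac{1+\gamma^2}{\epsilon^2}\,\frac DN . \tag{3.1}$$

Suppose now that the partition is chosen from the sample in such a way that $D/N\to0$ in probability. For fixed $\gamma$, the right side of (3.1) tends in probability to $P(S_\epsilon)$, which decreases to $P(B)$ as $\epsilon\to0$. Hence $\tilde P(V)\to P(V)$ in probability for each $V$ satisfying (1.1). Whether a particular clustering procedure achieves $D/N\to0$ is a separate question, not addressed here.

## 4 Conclusions

The convergence theorem for the cluster-based model follows from comparing each training point with a draw from the kernel of its cell. For shrinking cells and a fixed set whose boundary has probability zero, the moment bound (2.2) is the only property of the kernels that is needed. The theorem therefore holds for the Gaussian kernels and fixed spread parameters used in practice. As in [1], the convergence is for one set at a time; convergence in $L_1$ or in relative entropy is not asserted.

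## A Proof of Proposition 1

We may assume that $V$ is nonempty. Define

$$g_j(\mathbf{X})=\min\{1,\;c\,h_j^2/r(\mathbf{X})^2\},$$

with $g_j=1$ on $B$. Outside the closed set $B$ we have $r>0$, so $g_j\to0$ there. Since $P(B)=0$, bounded convergence gives a $j'$ such that $Eg_j(\mathbf{x})<\delta$ for all $j>j'$. Fix such a $j$.

Hold the sample fixed, and draw $\mathbf{y}_n$ from $K_{m(n)}$. If exactly one of $\mathbf{X}_n$ and $\mathbf{y}_n$ lies in $V$, then the segment joining them meets $B$, so its length is at least $r(\mathbf{X}_n)$. By Markov's inequality and (2.2),

$$\bigl|K_{m(n)}(V)-1_V(\mathbf{X}_n)\bigr|\le\mathrm{Prob}\{\|\mathbf{y}_n-\mathbf{X}_n\|\ge r(\mathbf{X}_n)\}\le g_j(\mathbf{X}_n). \tag{A.1}$$

Averaging over $n$ and using (2.1), we find that for every sample

$$\bigl|P(V)-\tilde P_j(V)\bigr|\le\Bigl|P(V)-\frac1N\sum_{n=1}^N1_V(\mathbf{X}_n)\Bigr|+\frac1N\sum_{n=1}^Ng_j(\mathbf{X}_n). \tag{A.2}$$

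By the weak law of large numbers, the right side tends in probability to $Eg_j(\mathbf{x})<\delta$ as $N\to\infty$. The probability that the left side exceeds $\delta$ therefore tends to zero. ∎
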